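# Gibbs posterior inference on sparse multivariate quantiles: exact rates and a minimax correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior gives model-free inference on a multivariate quantile, and one might expect a sparsity prior to make it optimal in high dimensions. We determine when this is so. Consider an $s$-sparse Euclidean geometric quantile in $\mathbb R^d$. We assume an inverse-moment and a non-collinearity condition at scale $\sigma$, and that each coordinate of the spatial sign has variance at most $1/D$. For $s\le D$ and $n\gtrsim\log(eD)$, the minimax rate is $\sigma\{s\log(eD/s)/(nD)\}^{1/2}$, free of $d$. We also find the exact best rate of a Gibbs posterior, over all fixed priors and all data-driven learning rates. It is minimax if and only if $D\log(eD/s)\lesssim n$ or $s\asymp D$, and it can be polynomially slower. A data-driven shift of the quantile level restores the minimax rate, adaptively in $s$. The upper bounds treat the noise parameters as known. The lower bounds hold for a small enough non-collinearity constant and for levels with at least $D+2$ zero coordinates, such as the median when $d\ge D+2$.

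*Keywords and phrases:* concentration rate; effective dimension; learning rate; minimax lower bound; spatial median; sparsity.

## 1 Introduction

The spatial median and the geometric quantiles of Chaudhuri (1996) describe a multivariate distribution without requiring any moments. Each minimizes an expected loss, so it can be given a Gibbs posterior, with a prior placed directly on the quantile and no model for the data. Bhattacharya and Martin (2022) developed this approach in fixed dimension, proving a root-$n$ concentration rate and a Bernstein–von Mises theorem. They left open the case of a sparse quantile in dimension $d\gg n$, for which they suggested a sparsity-inducing prior.

There are good reasons to expect that suggestion to succeed. Sparsity priors are rate-optimal for normal means (Castillo and van der Vaart 2012), and they have been used in other Gibbs posteriors (Syring and Martin 2023). The quantile loss is Lipschitz, so heavy tails seem harmless. However, existing theory for geometric quantiles does not decide the matter. Results that allow large or infinite dimension, such as Chakraborty and Chaudhuri (2014), Minsker and Strawn (2024), and Gnettner et al. (2026), do not exploit sparsity. Coordinatewise results for the high-dimensional spatial median rely on elliptical or independent-component structure; see Cheng et al. (2023) and Feng (2026). To our knowledge, even the model-free minimax rate is unknown.

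Can some prior and learning rate make the Gibbs posterior optimal for a sparse quantile? We show that in general they cannot, and we compute the size of the gap. The answer is easiest to state in the usual scaling, where the observations lie at distance of order $d^{1/2}$ from the quantile and their directions are spread over order $d$ coordinates. Suppose that $s\le n$, that $d\ge n^{1+c}$ for some fixed $c>0$, and that $n\gtrsim\log d$. For the median, under the assumptions of Section 3.1, the worst-case squared errors have order
$$
\frac{s\log d}{n}\ \text{ for the best procedure},\qquad \frac{sd}{n^2}\ \text{ for the best Gibbs posterior}.
$$
The second statement covers every fixed prior, and it holds even if the learning rate is chosen by someone who knows the true quantile. Our theorems give both rates for all sparsity levels up to an effective dimension $D$. They also show that the gap is closed by running the Gibbs posterior at a slightly different, data-driven quantile level.

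The source of the gap has familiar relatives. Sample means are suboptimal when only variances are controlled (Catoni 2012), polynomial tails change the rates in sparse sequence models (Comminges et al. 2021), and outliers in individual cells defeat many robust multivariate estimators (Alqallaf et al. 2009; Raymaekers and Rousseeuw 2024). These facts do not yield a lower bound over all priors and learning rates. No information-theoretic argument can do so, since the data contain enough information to do better. We instead use a symmetry argument that makes the true quantile exchangeable with decoys created by the noise, and we then bound how many of these candidates can be favored as the learning rate varies.

Section 2 gives background, and Section 3 states the results. Section 4 presents a smooth distribution for which Gibbs posteriors are inconsistent although the problem is easy. Concluding remarks are in Section 5, and the proofs are in the Appendix.

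## 2 Background

### 2.1 Multivariate quantiles

Let $X_1,\dots,X_n$ be iid from $P$ on $\mathbb R^d$, with empirical distribution $\mathbb P_n$. Throughout, $\|\cdot\|$ is the Euclidean norm. For a level $u$ with $\|u\|<1$, the loss and its gradient are
$$
\ell_\theta(x)=\|x-\theta\|+\langle u,x-\theta\rangle,\qquad
\dot\ell_\theta(x)=\frac{\theta-x}{\|\theta-x\|}-u,
$$
with $0/0=0$. The geometric $u$-quantile $\theta^\star$ minimizes $\theta\mapsto P(\ell_\theta-\ell_0)$, and $u=0$ gives the spatial median. We call $\theta^\star$ *$s$-sparse* if it has at most $s$ nonzero coordinates. The restriction of a vector $y$ to a set $S$ of coordinates is written $y_S$.

### 2.2 Gibbs posterior distributions

Let $R_n(\theta)=\mathbb P_n\ell_\theta$. Given a prior $\Pi$ and a learning rate $\omega>0$, the Gibbs posterior is
$$
\Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\,\Pi(d\theta).\tag{1}
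$$
Bissiri et al. (2016) justify (1) as a coherent update of beliefs. In practice $\omega$ is selected from the data, for example by the methods of Syring and Martin (2019), Onizuka (2026), or Tanaka (2026). We write $\Pi_n^v$ for (1) computed with a level $v$ in place of $u$.

## 3 Gibbs posteriors for sparse multivariate quantiles

### 3.1 Definition

For $X\sim P$, define the radius $\rho=\|\theta^\star-X\|$ and the spatial sign $U=(\theta^\star-X)/\rho$. Let $(\rho',U')$ be an independent copy. Fix $\sigma,\gamma>0$ and an integer $D\ge1$.

**Assumption 1.** $\displaystyle E\rho^{-2}\le\sigma^{-2}$ and $\displaystyle E\,\frac{1-|\langle U,U'\rangle|}{1+(\rho+\rho')/\sigma}\ge\gamma$.

**Assumption 2.** $\operatorname{Var}(U_j)\le1/D$ for $j=1,\dots,d$.

Let $\mathcal P(s,D)$ be the set of distributions that have an $s$-sparse $u$-quantile and satisfy both assumptions. Neither assumption requires symmetry, independent coordinates, or a positive moment of $X$.

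Assumption 1 says that $\sigma$ is a typical radius and that $P$ is not close to a line through $\theta^\star$. If $d\ge3$, it holds for some $(\sigma,\gamma)$ whenever $P$ has a locally bounded density. It implies that $\theta^\star$ is unique, that $EU=u$, and that $\gamma\le1-\|u\|^2$. Since
$$
\textstyle\sum_j\operatorname{Var}(U_j)=1-\|u\|^2\le1,\tag{2}
$$
the number $D$ measures how many coordinates share the noise. Assumption 2 always holds with $D=1$. For exchangeable noise it holds with $D=d$.

Two rates will appear. For $k\ge1$, put $L_k=\log(e+D/k)$ and $z_k=(DL_k/n)^{1/2}$, and define
$$
\varepsilon_k=\Bigl(\frac{kL_k}{nD}\Bigr)^{1/2},\qquad
\eta_k=\max\Bigl[\varepsilon_k,\ \min\Bigl\{\frac{k^{1/2}L_k}{n\log(1+z_k)},\ \frac1{n^{1/2}}\Bigr\}\Bigr].\tag{3}
$$
Set $\varepsilon_0=\eta_0=0$. Both sequences are nondecreasing, because $kL_k$ and $kL_k^2$ increase with $k$ while $z_k$ decreases.

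For the upper bounds we use spike-and-slab priors. Let $\nu=(nD)^{-1/2}$ and $A=8\log(e+d/D)$. For $p=\varepsilon$ or $p=\eta$, define
$$
\Pi^{(p)}(d\theta)\propto\sum_{S\subseteq\{1,\dots,d\}}e^{-Ap_{|S|}^2/\nu^2}
\prod_{j\in S}\frac{e^{-|\theta_j|/(\sigma\nu)}}{2\sigma\nu}\,d\theta_j\prod_{j\notin S}\delta_0(d\theta_j).\tag{4}
$$
These priors are proper and do not depend on $s$. When $p=\varepsilon$ and $D\asymp d$, (4) is a complexity prior of the kind studied by Castillo and van der Vaart (2012), with a penalty of the form used by Birgé and Massart (2001).

### 3.2 Concentration rates

We first show that a Gibbs posterior can attain the rate $\sigma\eta_s$.

**Theorem 1.** *Let $\alpha\in(0,1)$. There are $c,C>0$, depending only on $(\alpha,\gamma)$, with the following property. If $n\ge C\log(eD)$, then the Gibbs posterior with prior $\Pi^{(\eta)}$ and learning rate $\omega=cAD/\sigma$ satisfies*
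$$
\sup_{P\in\mathcal P(s,D)}P^n\Pi_n(\|\theta-\theta^\star\|>C\sigma\eta_s)\le\alpha\qquad\text{for all }1\le s\le D.
$$

*Proof.* See Appendix A.2. ∎

Our main result is that no other choice does better. Call a prior *allowed* if it is finite on bounded sets and is of one of two types:

- it does not depend on the data, and is otherwise arbitrary; or
- it depends on the data in any way, and is invariant under permutations and sign changes of the coordinates.

A prior of the first type may be improper and may use $s$, $D$, $\sigma$ and $n$. The second type includes the usual spike-and-slab and shrinkage priors with estimated hyperparameters.

**Theorem 2.** *Suppose that $u$ has at least $D+2$ zero coordinates and that $1\le s\le D$. There are $\gamma_0,c,C>0$, depending only on $\|u\|$, such that the following hold if $\gamma\le\gamma_0$ and $n\ge C\log(eD)$.*

*(a) Every data-dependent probability distribution $Q_n$ on $\mathbb R^d$ satisfies*
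$$
\sup_{P\in\mathcal P(s,D)}P^nQ_n(\|\theta-\theta^\star\|>c\sigma\varepsilon_s)\ge1/7.
$$

*(b) Every Gibbs posterior (1), with an allowed prior and any data-driven learning rate, satisfies*
$$
\sup_{P\in\mathcal P(s,D)}P^n\Pi_n(\|\theta-\theta^\star\|>c\sigma\eta_s)\ge1/7.
$$

*(c) If $\eta_s>C\varepsilon_s$, then for every allowed prior there is a $P\in\mathcal P(s,D)$ such that*
$$
P^n\bigl\{\Pi_n(\|\theta-\theta^\star\|\le c\sigma\eta_s)\le1/2\ \text{ for every }\omega\text{ at which (1) is defined}\bigr\}\ge1/2.
$$

*Proof.* See Appendix A.3. ∎

Several consequences are worth noting.

- The first entry of the minimum in (3) equals $\varepsilon_kz_k/\log(1+z_k)$. Hence $\eta_s/\varepsilon_s$ stays bounded if and only if $\min(DL_s/n,\,D/s)$ does.
- If $s\le n$ and $D\ge n^{1+c}$ for a fixed $c>0$, then $\eta_s\asymp s^{1/2}/n$. Taking $\sigma^2\asymp D\asymp d$ gives the Gibbs rate quoted in Section 1.
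- On the event in (c), any set that contains $\theta^\star$ and has posterior probability above $1/2$ has diameter at least $c\sigma\eta_s$. Calibrating the learning rate can therefore deliver coverage only with sets of this size.

One might try another loss that defines the same quantile. A short application of Osband's principle (see Fissler and Ziegel 2016) shows that there is no smooth alternative.

**Proposition 1.** *Let $d\ge2$. Let $\tilde\ell_\theta(x)$ be continuous in $\theta$ and twice continuously differentiable in $\theta\ne x$. Suppose that, for every finitely supported $P$, every $u$-quantile of $P$ minimizes $P\tilde\ell_\theta$. Then $\tilde\ell_\theta(x)=a\ell_\theta(x)+f(x)$ for some constant $a\ge0$ and function $f$.*

*Proof.* See Appendix A.5. ∎

### 3.3 Choice of the level

The Gibbs posterior loses accuracy because a few observations can dominate individual coordinates of the empirical gradient $\mathbb P_n\dot\ell_{\theta^\star}$. Changing the level from $u$ to $u+b$ subtracts $b$ from this gradient. We will choose $b$ to cancel the unwanted part.

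Let $K=2\lceil\log(25D/\alpha)\rceil$, and suppose that $K\le n/4$. For $y\in\mathbb R^n$, let $\bar y$ be its mean, and let $\bar y_k$ be the mean after the $k$ largest and $k$ smallest entries are removed. Starting from $\bar y$, project successively onto the intervals
$$
[\bar y_k-22\nu k^{1/2},\ \bar y_k+22\nu k^{1/2}],\qquad k=1,\dots,K,
$$
and call the result $\mu(y)$. This combines the trimmed mean (Lugosi and Mendelson 2021) with a variant of the interval construction of Devroye et al. (2016). Define $b(\theta)\in\mathbb R^d$ by
$$
b_j(\theta)=\bar y-\mu(y),\qquad\text{where } y=\bigl(\dot\ell_\theta(X_1)_j,\dots,\dot\ell_\theta(X_n)_j\bigr).
$$
The ideal level is $u+b(\theta^\star)$, which we approach by iteration.

> **Algorithm 1 (level correction).** Fix the prior $\Pi^{(\varepsilon)}$ and a learning rate. Set $u_0=u$ and $I=\lceil\log_2(nD)\rceil$. For $l=0,\dots,I-1$:
>
> 1. compute the mean $\bar\theta_l$ of $\Pi_n^{u_l}$;
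> 2. set $u_{l+1}=u+b(\bar\theta_l)$.
>
> Return $\widetilde\Pi_n=\Pi_n^{u_I}$.

**Theorem 3.** *Let $\alpha\in(0,1)$. There are $c,C>0$, depending only on $(\alpha,\gamma)$, with the following property. If $n\ge C\log(eD)$, then Algorithm 1 with $\omega=cAD/\sigma$ satisfies*
$$
\sup_{P\in\mathcal P(s,D)}P^n\widetilde\Pi_n(\|\theta-\theta^\star\|>C\sigma\varepsilon_s)\le\alpha\qquad\text{for all }1\le s\le D.
$$

*Proof.* See Appendix A.4. ∎

The target is still the $u$-quantile, and no sample splitting is used. Together with Theorem 2(a), this identifies $\sigma\varepsilon_s$ as the minimax rate in probability. The ambient dimension appears in neither the rate nor the sample size condition, so $d$ may exceed $e^n$. The reason is (2): however many coordinates there are, they share a bounded total variance.

### 3.4 Choice of the learning rate

The priors and learning rates in Theorems 1 and 3 adapt to $s$, but they use $(\sigma,D,\gamma)$. Some such knowledge is necessary, because no method adapts to both $s$ and $D$.

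**Proposition 2.** *Let $u=0$, $\sigma=1$, $\gamma\le1/5$, $n\ge2$ and $d\ge n^3+n$. There are $P_0\in\mathcal P(1,2n^2)$ and $P_1\in\mathcal P(n,n^3)$ such that every data-dependent distribution $Q_n$ satisfies $P^nQ_n\{\|\theta-\theta^\star\|>1/(8n)\}\ge3/8$ for $P=P_0$ or for $P=P_1$.*

*Proof.* See Appendix A.5. ∎

Each of these two classes, taken separately, admits the faster rate $n^{-3/2}(\log n)^{1/2}$.

## 4 An example

The failure in Theorem 2 also occurs for smooth distributions. Let $u=0$, $d=n^3$, and
$$
X=\theta^\star+G+d^{1/2}W,
$$
where $\theta^\star$ is 1-sparse, $G\sim\mathsf N_d(0,I_d)$, and $W$ is independent of $G$ and uniform on the signed coordinate vectors. Each observation is thus Gaussian apart from one contaminated cell. The density is smooth, positive and bounded, and the covariance matrix is $2I_d$.

By symmetry, the median is $\theta^\star$ and Assumption 2 holds with $D=d$. Also, $E\rho^{-2}\le1/(d-2)$, while $\rho/d^{1/2}\to2^{1/2}$ and $\langle U,U'\rangle\to0$ in probability. So Assumption 1 holds for large $n$ with $\sigma^2=d/2$ and $\gamma=1/6$. By Theorem 3, the corrected posterior has error of order $(\log n/n)^{1/2}$.

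Now consider the uncorrected posterior. With probability tending to one, the $n$ contaminated cells lie in distinct coordinates, all radii are between $1.4d^{1/2}$ and $1.5d^{1/2}$, and all Gaussian entries are $O\{(\log n)^{1/2}\}$. On this event, $n$ coordinates of $\mathbb P_n\dot\ell_{\theta^\star}$ have absolute value between $1/(2n)$ and $1/n$.

Apply Lemma 6 below to $X/\sigma$, with $t=1/(2n)$, $m=1$, $M=n$, $N=d$ and $B=\log n$. It shows that, for any sequence of allowed priors, there are 1-sparse medians with the following property. With probability tending to one, no learning rate puts more than half of the posterior mass within distance $cn^{1/2}/\log n$ of $\theta^\star$.

## 5 Concluding remarks

Under Assumptions 1–2 and the conditions of Theorem 2, the best Gibbs rate for a sparse geometric quantile is $\sigma\eta_s$, and the minimax rate is $\sigma\varepsilon_s$. For $s\ll D$ they separate once $DL_s\gg n$. The loss bounds the Euclidean norm of an observation's influence, but it allows all of that influence to fall on one coordinate. Correcting the level removes this effect. The cost is that $\widetilde\Pi_n$, having a data-dependent level, is no longer a coherent update in the sense of Bissiri et al. (2016).

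Some questions remain.

- Proposition 1 concerns losses that define the quantile exactly. We do not know whether an additive loss with a small, $n$-dependent bias can attain the minimax rate.
- We have treated only the Euclidean norm. The $\ell_r$ quantiles considered by Bhattacharya and Martin (2022) distribute influence differently across coordinates, so their threshold may depend on $r$.
- Our results concern rates, and the constants have not been optimized. Efficient computation and the exact coverage of credible sets from $\widetilde\Pi_n$ need further study.

## Appendix A: Proofs

### A.1 Preliminary results

By rescaling, we take $\sigma=1$ throughout. Put $\kappa=\gamma/8$ and $H(x)=x^2/(1+x)$, and define
$$
g=\mathbb P_n\dot\ell_{\theta^\star},\qquad r_n(h)=R_n(\theta^\star+h)-R_n(\theta^\star)-\langle g,h\rangle .
$$
The first lemma is a quadratic growth bound; see Minsker and Strawn (2024) for related results.

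**Lemma 1.** *Under Assumption 1, $0\le r_n(h)\le\frac12(\mathbb P_n\rho^{-2})^{1/2}\|h\|^2$ for all $h$. Each of the events $\{\|g\|>Bn^{-1/2}\}$ and $\{\mathbb P_n\rho^{-2}>B^2\}$ has probability at most $B^{-2}$. If $n\ge2$, then with probability at least $1-12/(n\gamma^2)$, $r_n(h)\ge\kappa H(\|h\|)$ for all $h$.*

*Proof.* For a unit vector $U$ and $\rho>0$,
$$
\frac{\|h\|^2-\langle U,h\rangle^2}{2(\rho+\|h\|)}\le\|\rho U+h\|-\rho-\langle U,h\rangle\le\frac{\|h\|^2}{2\rho}.
$$
The left inequality follows by factoring $\|\rho U+h\|^2-(\rho+\langle U,h\rangle)^2$, and the right one from concavity of the square root. Averaging proves the first claim. The second is Markov's inequality, since $E\|g\|^2\le1/n$ by (2).

For the third, split the sample into $\lfloor n/2\rfloor\ge n/3$ pairs. Within a pair, $\langle U,h\rangle^2+\langle U',h\rangle^2\le(1+|\langle U,U'\rangle|)\|h\|^2$. Moreover, $\rho+\|h\|$ and $\rho'+\|h\|$ are both at most $(1+\rho+\rho')(1+\|h\|)$. The pair therefore contributes at least $\xi H(\|h\|)/(2n)$ to $r_n(h)$, where $\xi=(1-|\langle U,U'\rangle|)/(1+\rho+\rho')\in[0,1]$. By Chebyshev's inequality, the average of the $\xi$'s is at least $3\gamma/4$ with the stated probability. ∎

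The next lemma converts coordinatewise tail bounds into a bound over all supports. It needs no independence between coordinates.

**Lemma 2.** *Let $\varphi>0$ be nondecreasing on $[1,\infty)$, with $\varphi(x)/x$ nonincreasing. Suppose that a random vector $Y\in\mathbb R^d$ satisfies*
$$
\textstyle\sum_j\Pr\{|Y_j|>\varphi(x)\}\le7De^{-x},\qquad x=1,\dots,K.\tag{5}
$$
*Then, with probability at least $1-\alpha/5$, $\|Y_S\|\le C_\alpha|S|^{1/2}\varphi(L_{|S|})$ for every nonempty $S$. Here $C_\alpha$ depends only on $\alpha$.*

*Proof.* Let $N_x=\#\{j:|Y_j|>\varphi(2x)\}$. By (5), $E\sum_{x\le K/2}e^xN_x<5D$. So, with probability at least $1-\alpha/5$, we have $N_x<25De^{-x}/\alpha$ for all $x\le K/2$.

Put $x_i=\max\{1,\lceil\log(25D/(\alpha i))\rceil\}\le K/2$. On this event $N_{x_i}<i$, so the $i$th largest $|Y_j|$ is at most $\varphi(2x_i)$. For $i\le k$ we have $2x_i\le C'_\alpha L_i\le C'_\alpha\{1+\log(k/i)\}L_k$, with $C_\alpha'\ge1$. Hence $\varphi(2x_i)\le C'_\alpha\{1+\log(k/i)\}\varphi(L_k)$. Finally, $\sum_{i\le k}\{1+\log(k/i)\}^2\le5k$. ∎

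The two rates in (3) come from the following tail bounds. The Gaussian-to-Poisson transition in the first also appears in the dimension-free bounds of Blanchard and Voráček (2024).

**Lemma 3.** *Under Assumptions 1–2, condition (5) holds for*

*(i) $Y=g$, with $\varphi(x)=4x/[n\log\{1+(Dx/n)^{1/2}\}]$;*

*(ii) $Y=g-b(\theta^\star)$, with $\varphi(x)=44\nu x^{1/2}$, provided that $K\le n/4$.*

*Proof.* We use one elementary fact. If $w\in[0,1]$, $x\ge1$ and $Ee^{\pm V}\le e^{wx}$, then
$$
\Pr(|V|>2x)\le\frac{e^{wx}-1}{\cosh(2x)-1}\le3we^{-x}.\tag{6}
$$
Fix $j$ and let $y_i=\dot\ell_{\theta^\star}(X_i)_j$. These are iid with mean zero, $|y_i|\le2$, and variance $v=w/D$ for some $w\le1$. By (2), the values of $w$ sum over $j$ to at most $D$. It therefore suffices to bound the $j$th probability in (5) by $7we^{-x}$.

(i) Put $z=(Dx/n)^{1/2}$ and $a=\frac12\log(1+z)$. Then $ae^a\le z/2$, since $\log(1+z)\le z(1+z)^{-1/2}$. Also $Ee^{\pm ay_i}\le1+va^2e^{2a}/2\le e^{wx/n}$. Apply (6) to $V=a\sum_iy_i$.

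(ii) Here $Y_j=\mu(y)$. Fix $k\le K$, put $\tau=e\{n/(kD)\}^{1/2}$, and let $y_i^\tau$ be $y_i$ clipped to $[-\tau,\tau]$. The probability that at least $k$ entries are clipped is at most
$$
\tbinom nk(v/\tau^2)^k\le(w/e)^k\le we^{-k}.
$$
Since $|Ey_i^\tau|\le v/\tau$, we have $Ee^{\pm y_i^\tau/\tau}\le1+2v/\tau^2\le e^{wk/n}$. By (6), $|\sum_iy_i^\tau|\le2k\tau$ except with probability $3we^{-k}$.

Outside these two exceptional events, clipping does not change the trimmed mean, and so
$$
|\bar y_k|\le\frac{4k\tau}{n-2k}\le22\nu k^{1/2}.
$$
Summing over $k\ge x$ shows that, except with probability $7we^{-x}$, all the intervals with index $k\ge x$ contain zero. In that case the $x$th projection is within $44\nu x^{1/2}$ of zero, and later projections cannot increase this distance. ∎

Next we show that the correction is small and varies slowly.

**Lemma 4.** *If $K\le n/4$, then for all $\theta$,*
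$$
\|b(\theta)\|\le6(K/n)^{1/2},\qquad
\|b(\theta)-b(\theta^\star)\|\le12\,(K\,\mathbb P_n\rho^{-2}/n)^{1/2}\,\|\theta-\theta^\star\|.
$$

*Proof.* Let $T_k^+$ and $T_k^-$ be the sums of the $k$ largest and the $k$ smallest entries of $y$. Each is $k^{1/2}$-Lipschitz in $y$. Therefore
$$
\bar y_k-\bar y=\frac{2k\bar y-T_k^+-T_k^-}{n-2k}
$$
is $6K^{1/2}/n$-Lipschitz. A projection onto an interval is a median of three numbers, and a median of functions preserves a common Lipschitz constant. By induction, $\mu(y)-\bar y$ is $6K^{1/2}/n$-Lipschitz. It vanishes on constant vectors.

Now square and sum over the coordinates $j$. For the first bound, compare $y$ with the constant vector with entries $-u_j$. For the second, use $\|\dot\ell_\theta(X_i)-\dot\ell_{\theta^\star}(X_i)\|\le2\|\theta-\theta^\star\|/\rho_i$. ∎

The last preliminary result is deterministic, so it applies to data-dependent levels.

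**Lemma 5.** *Let $p\in\{\varepsilon,\eta\}$, $B\ge1$, $c=\kappa/(6B^2)$ and $n\ge(16/(c\kappa))^2$. Let $\theta^\star$ be $s$-sparse, with $1\le s\le D$, and suppose that*
$$
\kappa H(\|h\|)\le r_n(h)\le B\|h\|^2/2\quad\text{for all }h.
$$
*Let $v$ be a level with $\|v\|<1$, and suppose that $g^v=g-(v-u)$ satisfies $\|g^v\|\le\kappa/8$. Suppose also that $g^v=g^\circ+q$, where $\|q\|\le1$ and $\|g_S^\circ\|\le Bp_{|S|}$ for all $S$. Then, with prior $\Pi^{(p)}$ and $\omega=cAD$,*
$$
\int\|\theta-\theta^\star\|\,\Pi_n^v(d\theta)\le C(p_s+\|q\|),
$$
*where $C$ depends only on $(B,\gamma)$.*

*Proof.* Write $h=\theta-\theta^\star$ and $w=\omega n=cA/\nu^2$, and let $S^\star$ be the support of $\theta^\star$. On the component with support $S$, where $|S|=k$, the posterior density is proportional to
$$
f_S=(2\nu)^{-k}\exp\bigl[-w\{\langle g^v,h\rangle+r_n(h)\}-Ap_k^2/\nu^2-(\|\theta\|_1-\|\theta^\star\|_1)/\nu\bigr].
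$$

We first bound the normalizing constant from below. Restrict to $S=S^\star$ and $h\in[-\nu,\nu]^{S^\star}$. The linear term has mean zero on this cube. By Jensen's inequality and $s\nu^2\le p_s^2$, the normalizing constant is at least
$$
\exp(-cABs/2-Ap_s^2/\nu^2-s)\ge\exp(-Cwp_s^2).
$$

For the numerator, note that $h$ is supported on $S\cup S^\star$, and that $\|\theta\|_1-\|\theta^\star\|_1\ge\|h\|_1-2s^{1/2}\|h\|$. Set
$$
\beta_S=\|g^v_{S\cup S^\star}\|+2s^{1/2}\nu/c.
$$
Since $s^{1/2}\nu\le n^{-1/2}$, we have $\beta_S\le\kappa/4$. Considering $x\le1$ and $x\ge1$ separately gives $\beta_Sx-\kappa H(x)/2\le\beta_S^2/\kappa$ for all $x\ge0$. It follows that
$$
e^{w\kappa H(\|h\|)/2}f_S\le(2\nu)^{-k}e^{-\|h\|_1/\nu}\exp(w\beta_S^2/\kappa-Ap_k^2/\nu^2).
$$
The product of the first two factors on the right integrates to at most one. Also,
$$
\beta_S^2\le3\{B^2p_k^2+B^2p_s^2+\|q\|^2+4p_s^2/c^2\}.
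$$
By the choice of $c$, the last exponent is at most $Cw(p_s^2+\|q\|^2)-AkL_k/2$, with $kL_k=0$ when $k=0$. The definition of $A$ gives $AkL_k/2\ge k\log(ed/k)+k$, so $\sum_k\binom dke^{-AkL_k/2}\le2$. Combining the two bounds,
$$
\int e^{w\kappa H(\|h\|)/2}\,d\Pi_n^v\le2e^{Cw(p_s^2+\|q\|^2)}.
$$
The function $H$ is convex and $wp_s^2\ge c$, so Jensen's inequality gives $H(\int\|h\|\,d\Pi_n^v)\le C(p_s^2+\|q\|^2)$. To finish, note that $H(x)\le y$ implies $x\le y^{1/2}+y$, and that $p_s\le2$ and $\|q\|\le1$. ∎

### A.2 Proof of Theorem 1

Choose $B$ large, depending only on $\alpha$, and then $C$ large. By Lemmas 1, 2 and 3(i), the following hold together with probability at least $1-4\alpha/5$:
$$
r_n\ge\kappa H(\|\cdot\|),\qquad\mathbb P_n\rho^{-2}\le B^2,\qquad\|g\|\le Bn^{-1/2},\tag{7}
$$
and $\|g_S\|\le Bk^{1/2}L_k/\{n\log(1+z_k)\}$ whenever $|S|=k\ge1$. The last two bounds give $\|g_S\|\le B\eta_{|S|}$ for all $S$.

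Lemma 5, with $v=u$ and $q=0$, bounds the posterior mean of $\|\theta-\theta^\star\|$ by a constant times $\eta_s$. By Markov's inequality, the posterior mass beyond distance $C\eta_s$ is at most $\alpha/5$ on this event. ∎

### A.3 Proof of Theorem 2

The key step is the following lemma, which applies to any symmetric noise distribution.

**Lemma 6.** *Let $J$ be a set of $N$ coordinates on which $u$ vanishes, and let $\mathcal G$ be the group of signed permutations of these coordinates. Let $Z$ have a $\mathcal G$-invariant law that has $u$-quantile $0$ and satisfies Assumption 1. For data distributed as $\theta^\star+Z$, put*
$$
\mathcal J=\{j\in J:t\le|g_j|\le2t\},
$$
*where $t>0$. Let $m,M\ge1$ be integers with $m\le N$, let $B\ge1$, and put $\varrho=tm^{1/2}/(250B)$. For every allowed prior, there is an $m$-sparse $\theta^\star$ such that*
$$
\begin{aligned}
&\Pr\{\Pi_n(\|\theta-\theta^\star\|\le\varrho)>1/2\text{ for some }\omega\}\\
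&\qquad\le\Pr(|\mathcal J|<Mm)+\frac2{B^2}+\frac{400}{t^2nN}+\frac1M\Bigl\{6+\frac B{t(mn)^{1/2}}\Bigr\}.
\end{aligned}\tag{8}
$$

*Proof.* Put $a=t/(5B)$, so that $\varrho=am^{1/2}/50$. Let $\Theta$ be the set of vectors with exactly $m$ nonzero entries, all located in $J$ and equal to $\pm a$. Draw $\theta^\star$ uniformly from $\Theta$, independently of the noise, and let $S$ be its support. It suffices to prove (8) on average over $\theta^\star$. The vector $g$ depends only on the noise, and its law is $\mathcal G$-invariant.

*Step 1: hiding the truth among decoys.* Let $\mathcal E=\{|\mathcal J|\ge Mm,\ \|g\|\le Bn^{-1/2}\}$. On $\mathcal E$, choose uniformly an ordered list of $M$ disjoint $m$-subsets of $\mathcal J$. Let $\vartheta_i\in\Theta$ equal $-a\operatorname{sign}(g_j)$ on the $i$th subset. Given $\mathcal E$, the law of $(g,\vartheta_1,\dots,\vartheta_M)$ is $\mathcal G$-invariant and exchangeable in the $\vartheta_i$.

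Let $S'$ be the support of $\vartheta_1$. Choose $T\in\mathcal G$, as a function of $(\vartheta_1,\theta^\star)$ only, so that $T\vartheta_1=\theta^\star$ and $T$ fixes all coordinates outside $S\cup S'$. Put $\tilde g=Tg$ and $\theta_i=T\vartheta_i$, so that $\theta_1=\theta^\star$. We claim that, given $\mathcal E$,
$$
(\tilde g,\theta_1,\dots,\theta_M)\ \overset{d}{=}\ (g,\vartheta_1,\dots,\vartheta_M).\tag{9}
$$
Indeed, by invariance, any $T$ with $Tx=y$ carries the conditional law of the right side given $\vartheta_1=x$ to its conditional law given $\vartheta_1=y$. Since $\mathcal G$ acts transitively on $\Theta$, the vector $\vartheta_1$ is uniform on $\Theta$, as is the independent vector $\theta^\star$. This proves (9).

*Step 2: the risk favors the decoys.* Suppose, in addition to $\mathcal E$, that
$$
\mathbb P_n\rho^{-2}\le B^2\quad\text{and}\quad\|g_S\|\le tm^{1/2}/20.\tag{10}
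$$
Since $E\|g_S\|^2\le m/(nN)$, the probability that $\mathcal E$ or (10) fails is bounded by the first three terms on the right of (8).

The vector $q=g-\tilde g$ is supported on $S\cup S'$, and
$$
\|q\|\le2\|g_{S\cup S'}\|\le5tm^{1/2},\qquad
\langle q,\theta^\star\rangle=\langle g,\theta^\star\rangle-\langle g,\vartheta_1\rangle\ge\tfrac{19}{20}atm.
$$
By (10), $|S\cap\mathcal J|\le m/400$. For $i\ge2$, the support of $\vartheta_i$ therefore meets $S\cup S'$ in at most $m/400$ coordinates. The same is true of $\theta_i$, and hence $|\langle q,\theta_i\rangle|\le atm/4$.

Let $\mathcal B_i$ be the closed ball of radius $\varrho$ about $\theta_i$. These balls are disjoint. Consider
$$
f(\theta)=R_n(\theta)-R_n(\theta^\star)-\langle\tilde g,\theta-\theta^\star\rangle=\langle q,\theta-\theta^\star\rangle+r_n(\theta-\theta^\star).
$$
On $\mathcal B_1$ we have $f\ge-atm/10$. On $\mathcal B_i$ with $i\ge2$, Lemma 1 gives
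$$
f\le\Bigl\{-\frac{19}{20}+\frac14+\frac1{10}+\frac{(2^{1/2}+1/50)^2}{10}\Bigr\}atm\le-0.39\,atm.
$$
Put $\Delta=atm/4$ and
$$
\psi_i(w)=\log\int_{\mathcal B_i}e^{-w\langle\tilde g,\theta\rangle}\,\Pi(d\theta).
$$
Call $i$ a *winner* if, for some $w>0$, $\psi_i(w)>\psi_j(w)+w\Delta$ for all $j\ne i$. If $\Pi_n(\mathcal B_1)>1/2$ at the learning rate $\omega$, then the bounds on $f$ show that $1$ is a winner, with $w=\omega n$.

*Step 3: there are few winners.* Suppose that the prior does not depend on the data. Balls of prior mass zero cannot win, so we discard them. Each remaining $\psi_i$ is convex. On $\mathcal E$ we have $-\langle\tilde g,\theta_i\rangle\in[atm,2atm]$, so the slopes of all the $\psi_i$ lie in one interval of length
$$
atm+2B\varrho n^{-1/2}\le\Delta\bigl[4+B/\{t(mn)^{1/2}\}\bigr].
$$
The slopes of $\Psi=\max_i\psi_i$ lie in the same interval.

Suppose that distinct indices $i_1,\dots,i_k$ win at $w_1<\dots<w_k$. Let $c_l$ be the slope of the chord of $\Psi$ over $[w_l,w_{l+1}]$. For $1<l<k$, the function $\psi=\psi_{i_l}$ satisfies
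$$
\psi(w_{l-1})\le\Psi(w_{l-1}),\qquad\psi(w_l)=\Psi(w_l),\qquad\psi(w_{l+1})\le\Psi(w_{l+1})-w_{l+1}\Delta.
$$
By convexity,
$$
c_{l-1}\le\frac{\psi(w_l)-\psi(w_{l-1})}{w_l-w_{l-1}}\le\frac{\psi(w_{l+1})-\psi(w_l)}{w_{l+1}-w_l}\le c_l-\Delta.
$$
Hence $k\le6+B/\{t(mn)^{1/2}\}$. By (9), all $M$ indices are equally likely to be winners given $\mathcal E$. This gives the last term in (8).

*Step 4: invariant priors.* Suppose instead that the prior is $\mathcal G$-invariant and possibly data-dependent. Assume $\mathcal E$ and (10). The ball $T^{-1}\mathcal B_1$ is centered at $\vartheta_1$, and it is disjoint from $\mathcal B_1$ because $|S\cap S'|\le m/400$. For $\theta\in\mathcal B_1$,
$$
R_n(T^{-1}\theta)-R_n(\theta)\le-\langle q,\theta\rangle+\tfrac12B(2.02)^2a^2m\le(-0.85+0.41)atm<0.
$$
Thus $\Pi_n(\mathcal B_1)\le\Pi_n(T^{-1}\mathcal B_1)$, and so $\Pi_n(\mathcal B_1)\le1/2$, for every $\omega$. ∎

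We now prove the three parts of the theorem. Write $\tau=(1-\|u\|^2)^{1/2}$.

**Part (a).** Take $N=D+2$ coordinates on which $u$ vanishes. Let $G$ have independent $\mathsf N(0,1/D)$ entries there and zeros elsewhere. Set $X=\theta+G-\beta u$, so that $\rho=(\|G\|^2+\beta^2\|u\|^2)^{1/2}$. By the intermediate value theorem we can choose $\beta>0$ with $E(\beta/\rho)=1$. Then $EU=u$, so $\theta$ is the quantile. Jensen's inequality gives $\beta^2\tau^2\le E\|G\|^2\le3$.

We check the assumptions. First, $E\rho^{-2}\le E\|G\|^{-2}=1$. Second, the gradient of $U_j$ with respect to $G$ has norm at most $1/\rho$, so the Gaussian Poincaré inequality gives $\operatorname{Var}(U_j)\le1/D$. Third, by Cauchy–Schwarz,
$$
1-|\langle U,U'\rangle|\ge\frac{\|G\|\|G'\|-|\langle G,G'\rangle|}{\rho\rho'}.
$$
By Markov's inequality, each of $\|G\|$ and $\|G'\|$ lies in $[1/2,3]$ with probability at least $5/12$. Likewise, the absolute cosine of their angle is at most $3/4$ with probability at least $11/27$. These three events are independent, so Assumption 1 holds with some $\gamma_0>0$ depending only on $\|u\|$.

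The rest is the standard argument for sparse normal means. Form $m=\lceil s/2\rceil$ disjoint blocks of $F=\lfloor N/m\rfloor\ge2$ coordinates. Independently in each block, give $\theta$ one nonzero entry, with uniform position and sign, and with size $a$ defined by $nDa^2=\frac12\log(2F)$. The mutual information between a block of $\theta$ and the data is at most $nDa^2/2$. By Fano's inequality, any decoder errs on that block with probability at least $1/4$.

Decode a draw from $Q_n$ by taking the nearest candidate in each block. The number of errors is at most $m$ and has mean at least $m/4$, so it is at least $m/8$ with probability at least $1/7$. Each error contributes at least $a^2/2$ to the squared distance. Since $ma^2\asymp\varepsilon_s^2$, part (a) follows.

**Part (c).** Let $W$ be uniform on $\{\pm e_j:j\in J\}$, where $e_j$ are the coordinate vectors and $J$ consists of $D$ zero coordinates of $u$. Take $Z=-(u+\tau W)$. Then $\rho=1$ and $U=u+\tau W$. For $D\ge2$, both assumptions hold with $\gamma\le\tau^2/6$. Moreover, $g_j=\tau V_j/n$, where $V_j=\sum_iW_{ij}$.

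Write $L=L_s$, $z=z_s$ and $\lambda=L/\log(1+z)$. Suppose that $\eta_s>C\varepsilon_s$, with $C$ large in terms of $\tau$. Then $\eta_s=\min(s^{1/2}\lambda/n,\,n^{-1/2})$, and
$$
\lambda^2D/n\ge C^2,\qquad z\ge C-1,\qquad D/s\ge C^2.\tag{11}
$$
Put $k=\max(1,\lfloor\lambda/40\rfloor)\ge\lambda/80$, $t=\tau k/n$, and $N_k=\#\{j:|V_j|=k\}\le|\mathcal J|$. We claim that there is an integer $1\le m\le\min(s,n)$ such that
$$
EN_k\ge112(nm)^{1/2}/\tau\qquad\text{and}\qquad km^{1/2}/n\ge c\eta_s.\tag{12}
$$

Suppose first that $\lambda\ge40$, and take $m=s$. Here $k\le L/40\le n$. The probability that coordinate $j$ receives exactly $k$ observations, all with positive sign, is at least
$$
\Bigl(\frac n{2Dk}\Bigr)^ke^{-2n/D}\ge z^{-2k}e^{-2L/z^2}\ge e^{-L/10}.
$$
Since $D/s\ge e^L/2$, it follows that
$$
\frac{EN_k}{(ns)^{1/2}}\ge e^{-L/10}\,z\Bigl(\frac D{sL}\Bigr)^{1/2}\ge\frac{z\,e^{2L/5}}{(2L)^{1/2}}\ge z.
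$$
With (11), this proves (12). It also shows that $s\le n$, because $N_k\le n$.

Suppose next that $\lambda<40$. Then $k=1$, and $D\ge2n$ by (11). Hence $EN_1\ge n(1-1/D)^{n-1}\ge n/2$. Now (12) holds with $m=\min\{s,\lfloor n(\tau/224)^2\rfloor\}$, which is at least one because $n\ge C$.

Apply Lemma 6 with $N=D$, $B=5$ and $M=\lceil55(n/m)^{1/2}/\tau\rceil$. Then $Mm\le EN_k/2$. Changing one observation changes $N_k$ by at most two, so the Efron–Stein inequality gives $\operatorname{Var}(N_k)\le2n$. The four terms in (8) are therefore at most
$$
\frac8{112^2},\qquad\frac2{25},\qquad\frac{400\cdot80^2}{\tau^2C^2},\qquad\frac15 .
$$
Their sum is below $1/2$ for large $C$. The radius $\varrho=\tau km^{1/2}/(1250n)$ is at least a constant times $\eta_s$ by (12). This proves (c).

**Part (b).** If $\eta_s>C\varepsilon_s$, then (c) gives the lower bound $1/4$. Otherwise, apply (a) and reduce $c$. ∎

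### A.4 Proof of Theorem 3

By Lemmas 1, 2 and 3(ii), there is a $B$, depending only on $\alpha$, such that the following holds with probability at least $1-4\alpha/5$. The bounds in (7) are satisfied, and $g^\circ=g-b(\theta^\star)$ obeys $\|g_S^\circ\|\le B\varepsilon_{|S|}$ for all $S$. We work on this event.

Taking $C$ large makes $K/n$ as small as we need. By Lemma 4, $\|u_l-u\|\le6(K/n)^{1/2}$ for every $l$. Since $1-\|u\|\ge\gamma/2$, all the levels lie in the open unit ball, and the algorithm is well defined. The gradient at level $u_l$ is
$$
g^{u_l}=g^\circ+q_l,\qquad\text{where } q_l=b(\theta^\star)-(u_l-u).
$$
For large $C$ we have $\|g^{u_l}\|\le Bn^{-1/2}+6(K/n)^{1/2}\le\kappa/8$ and $\|q_l\|\le12(K/n)^{1/2}\le1$. Lemma 5 therefore applies at every step, and gives
$$
\|\bar\theta_l-\theta^\star\|\le\int\|\theta-\theta^\star\|\,d\Pi_n^{u_l}\le C_1(\varepsilon_s+\|q_l\|),\tag{13}
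$$
where $C_1$ depends only on $(B,\gamma)$. Since $q_{l+1}=b(\theta^\star)-b(\bar\theta_l)$, Lemma 4 gives
$$
\|q_{l+1}\|\le12BC_1(K/n)^{1/2}(\varepsilon_s+\|q_l\|)\le\tfrac12(\varepsilon_s+\|q_l\|).
$$
Hence $\|q_I\|\le\varepsilon_s+2^{-I}\le2\varepsilon_s$. The second inequality in (13) with $l=I$, followed by Markov's inequality, completes the proof. ∎

### A.5 Proofs of the propositions

*Proof of Proposition 1.* Fix $\theta$, and consider finitely many points $x_i\ne\theta$. If $\sum_iw_i\dot\ell_\theta(x_i)=0$ with positive weights, then $\theta$ is a quantile of the corresponding distribution, so $\sum_iw_i\nabla\tilde\ell_\theta(x_i)=0$. Since $\|u\|<1$, any finite set of such points can be enlarged to one that admits a relation with strictly positive weights. Every signed relation is then a difference of two positive ones. It follows that
$$
\nabla\tilde\ell_\theta(x)=\Gamma(\theta)\dot\ell_\theta(x),\qquad x\ne\theta,
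$$
for some matrix $\Gamma(\theta)$. Solving this identity locally at $d$ suitable points $x$ shows that $\Gamma$ is continuously differentiable.

At $x=\theta-rv$ with $\|v\|=1$, the Hessian of $\tilde\ell$ is $\Gamma(I_d-vv^\top)/r+O(1)$ as $r\to0$. Thus $\Gamma(I_d-vv^\top)$ is symmetric for every unit vector $v$. Averaging over $v$ shows that $\Gamma$ is symmetric. It then commutes with every $vv^\top$, so $\Gamma=a(\theta)I_d$. Symmetry of the Hessian now requires $(v-u)\nabla a^\top$ to be symmetric for all $v$, which forces $\nabla a=0$. Integrating over the connected set $\mathbb R^d\setminus\{x\}$ and using continuity gives the stated form. Finally, $a\ge0$ because quantiles are minimizers. ∎

*Proof of Proposition 2.* We use a contamination too rare to be observed, as in the lower bounds of Devroye et al. (2016). Let $v$ be a unit vector with $n$ equal nonzero entries. Let $W$ be uniform on the signed coordinate vectors of $n^3$ other coordinates. Put $\pi=1/(4n)$, and define $\beta>\pi$ by $\beta(1+\beta^2)^{-1/2}=\pi/(1-\pi)$. Let $P_1$ be the law of $\beta v+W$, and let $P_0=(1-\pi)P_1+\pi\delta_{-v}$.

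The median of $P_1$ is $\beta v$, and the choice of $\beta$ makes the median of $P_0$ zero. Under $P_1$, all the variances in Assumption 2 are at most $n^{-3}$. Under $P_0$, they equal $\pi/\{(1-\pi)n\}\le1/(2n^2)$ on the support of $v$, and they are at most $n^{-3}$ elsewhere. Under either law, $1\le\rho\le1.02$, and $|\langle U,U'\rangle|\le1/49$ with probability at least $(7/8)^3$. So Assumption 1 holds with $\gamma=1/5$.

The closed balls of radius $1/(8n)$ about the two medians are disjoint, and the total variation distance between $P_0^n$ and $P_1^n$ is at most $n\pi=1/4$. The two error probabilities therefore sum to at least $3/4$. ∎
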